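# Which Road Networks Amplify Perturbations of Traffic User Equilibria? A Classification by Excluded Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how strongly a road network can amplify errors in the data of a static traffic user equilibrium. For a two-way network $G$, let $\mu(G)$ be the largest change in an arc flow per unit of total change in demand, over all demands and all separable, positive, continuous, strictly increasing arc costs. We give a finite formula for $\mu(G)$ and show that it is also the exact worst-case sensitivity of travel costs to additive changes in arc costs. We then classify all minor-closed classes of networks. On each class the worst value of $\mu$ is bounded, or grows at least linearly and at most polynomially, or grows at least exponentially in the number of nodes. Six explicit families of minors decide which case holds. For a single network that has $n$ nodes and contains a cycle, $\log\mu(G)$ lies between constant multiples of $g^{1/9}$ and $g\log n$, where $g$ is an explicit count of road segments. The lower bounds hold at regular equilibria with quartic BPR costs.

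*Key words:* traffic user equilibrium; sensitivity analysis; network topology; graph minors

## Introduction

One purpose of sensitivity analysis is to learn how far errors in the inputs of a traffic model can move its outputs. Lu (2008) gave conditions under which the equilibrium arc flow is locally Lipschitz in the demand and the cost parameters, together with formulas for its derivatives. On the Sioux Falls network the demand derivatives lay between $-0.9$ and $1.4$, so one extra trip can move more than one vehicle onto an arc. We ask how large such numbers can be on a given network, and which features of the network keep them small.

Section 1 reduces this question to linear algebra. Section 2 proves the classification, which is stated in Theorem 2.5. Section 3 gives three examples, and §4 discusses the scope of the results.

A *network* is a connected simple graph $G$ with $n\ge2$ nodes. Each edge stands for two opposite arcs, and $\mathcal A$ is the set of arcs. The set $\mathcal W$ of origin-destination (OD) pairs consists of all ordered pairs of distinct nodes, and the demand $d\in\mathbb R^{\mathcal W}_+$ may have zero entries. A *route* is a directed simple path. We write $\Delta_p$ for the arc incidence vector of route $p$, and $\tau(p)=\langle\tau,\Delta_p\rangle$ for $\tau\in\mathbb R^{\mathcal A}$.

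A cost function $f$ is *admissible* if the cost of each arc $a$ is a positive, continuous, strictly increasing function $f_a(x_a)$ of its own flow. At a user equilibrium, only routes of minimum cost carry flow. The equilibrium arc flow $x(f,d)$ exists and is unique (Beckmann, McGuire, and Winsten 1956). Let $\psi_w(f,d)$ be the minimum route cost for the pair $w$ at equilibrium. The *amplification* of $G$ is
$$\mu(G)=\sup\left\{\frac{\|x(f,d)-x(f,d')\|_\infty}{\|d-d'\|_1}\ :\ f\text{ admissible},\ d\ne d'\right\}.$$

A *minor* of $G$ is a simple graph obtained by deletions and edge contractions. A *block* is a maximal 2-connected subgraph or a bridge. Within a block, a *junction* is a node of degree at least three, and a *thread* is a path between two junctions whose interior nodes have degree two. For each block, count its threads, counting all two-edge threads with the same ends as one. An edge or a cycle has count one. Let $g(G)$ be the largest count.

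Besides the cycles $C_r$ and the graphs $K_{2,r}$, the classification involves four families, defined for $r\ge3$:

- the *fan* $F_r$, a path of $r$ nodes together with a hub adjacent to all of them;
- the *theta graph* $\Theta_r$, two hubs joined by $r$ internally disjoint three-edge paths;
- the complete bipartite graph $K_{3,r}$;
- the *necklace* $N_r$, a cycle of $r$ edges together with, for each edge, a new node adjacent to both its ends.

We prove that amplification is bounded on a minor-closed class exactly when the class omits some $C_r$ and some $K_{2,r}$. It is polynomially bounded exactly when the class omits a member of each of the four families. Otherwise it is at least exponential.

Hall (1978) and Dafermos and Nagurney (1984) studied continuity and directions of change of equilibria. Tobin and Friesz (1988), Yen (1995), Josefsson and Patriksson (2007), and Lu (2008) developed the local theory for a given cost function. These works do not relate the size of the response to the topology.

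The closest quantitative result is due to Englert, Franke, and Olbrich (2010). With one OD pair, they showed that no arc flow changes by more than the demand does. With several pairs, they gave examples that rule out a universal bound. Lin et al. (2011) constructed particular two-commodity networks, based on Fibonacci numbers, in which Braess's paradox is exponentially severe. Thus large responses were known to occur on specially built networks. Our contribution is to identify the topologies on which they can occur.

Topological characterizations are known for qualitative properties. These include uniqueness with heterogeneous users (Milchtaich 2005; Meunier and Pradeau 2014), immunity to Braess's paradox (Milchtaich 2006; Chen, Wang, and Yu 2026), and, as sufficient conditions, monotonicity in demand (Cominetti, Dose, and Scarsini 2024). They do not measure the size of the response.

Section 1.1 uses a classical fact: a weighted least-squares solution is a convex combination of basic solutions (Dikin 1974; Ben-Tal and Teboulle 1990). Related ideas underlie proximity bounds in separable optimization (Hochbaum and Shanthikumar 1990) and circuit imbalance measures (Ekbatani, Natura, and Végh 2022). Chen, Wang, and Yu (2026) use signs of basic points to study Braess's paradox. Section 2.4 is in the tradition of unavoidable-minor theorems such as that of Oporowski, Oxley, and Thomas (1993).

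## 1. Techniques

### 1.1. A Formula for the Amplification

Fix arc lengths $t\in\mathbb R^{\mathcal A}_{++}$ and a set $\mathcal V\subset\mathcal W$. Define
$$K=\operatorname{span}\{\Delta_p-\Delta_{p'}: p,p'\text{ are } t\text{-shortest routes of the same pair in }\mathcal V\},\qquad T=K^\perp .$$
Thus $T$ consists of the changes in arc lengths that preserve the ties for pairs in $\mathcal V$. For $w\in\mathcal V$, let $p(w)$ be one shortest route.

A vector $z\in\Delta_{p(w)}+K$ is a *basic response* if no nonzero vector of $K$ has its support inside that of $z$. Given $K$ and $p(w)$, a basic response is determined by its support. Hence $G$ has finitely many basic responses as $t$, $\mathcal V$, and $w$ vary.

**Theorem 1.1.** *The number $\mu(G)$ is the maximum of $\|z\|_\infty$ over all basic responses. It is also the least constant such that*
$$|\psi_w(f+u,d)-\psi_w(f,d)|\le\mu(G)\|u\|_1 \tag{1.1}$$
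*for all $w$, $d$, and $u\in\mathbb R^{\mathcal A}$ with $f$ and $f+u$ admissible. Both constants are approached by derivatives at strictly complementary equilibria with costs $f_a(x_a)=\beta_a+\gamma_ax_a^4$, where $\beta_a,\gamma_a>0$.*

**Proof.** Let $M$ be the stated maximum.

*Step 1: the linearized problem.* Let $L$ be a positive diagonal matrix. Let $z^w$ minimize $\langle z,Lz\rangle$ over $\Delta_{p(w)}+K$. It is the unique point of that set with $Lz^w\in T$.

Let $Q$ consist of the points of $\Delta_{p(w)}+K$ whose nonzero entries all have the sign of the corresponding entry of $z^w$. A nonzero recession direction $k$ of $Q$ would belong to $K$ and satisfy $\langle Lz^w,k\rangle>0$, which is impossible. So $Q$ is a polytope. Its vertices are basic responses, and therefore $\|z^w\|_\infty\le M$.

Now suppose that
$$\dot x-\sum_{w\in\mathcal V}\dot d_w\Delta_{p(w)}\in K,\qquad \dot t=L\dot x+\dot u\in T. \tag{1.2}$$
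If $\dot u=0$, uniqueness gives $\dot x=\sum_w\dot d_wz^w$. If $\dot d=0$, then $\dot x\in K$, and
$$\dot t(p(w))=\langle z^w,\dot t\rangle=\langle Lz^w,\dot x\rangle+\langle z^w,\dot u\rangle=\langle z^w,\dot u\rangle. \tag{1.3}$$

*Step 2: the upper bounds.* First let $f$ be piecewise linear, and move $d$ or $u$ along a segment. The equilibrium conditions describe a finite union of polytopes in the segment parameter and the route flows. Since $x$ is unique, it is a continuous piecewise affine function of the parameter.

Subdivide the segment so that, inside each piece, $x$ is affine, each $x_a$ stays in one linear piece of $f_a$, and the shortest routes of all pairs are fixed. Take $\mathcal V=\mathcal W$ and let $t$ be the equilibrium arc costs. Throughout a piece, $t\in T$ and $x-\sum_w d_w\Delta_{p(w)}\in K$. Differentiating gives (1.2). Step 1 and integration yield both Lipschitz bounds with constant $M$.

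A general admissible $f$ is a uniform limit of its piecewise linear interpolants on the relevant bounded range of flows. The equilibria converge by compactness and uniqueness, so the bounds persist.

*Step 3: sharpness.* Let $z$ be a basic response for $(t,\mathcal V,w)$. Put unit flow on every shortest route of every pair in $\mathcal V$, and call the resulting arc flow $x^0$. Choose quartic costs with $f_a(x_a^0)=t_a$, with slope $\varepsilon^2$ on the support of $z$, and with slope $\varepsilon$ on the other used arcs. For small $\varepsilon$, all coefficients can be taken positive. Then $x^0$ is an equilibrium at which every optimal route of a pair in $\mathcal V$ is used.

We apply Lu (2008, Proposition 2.2 and Theorem 2.3) with OD set $\mathcal V$. If demands are positive, every optimal route is used, and the continuously differentiable cost has a Jacobian $L$ that is positive definite on $K$, then the arc flow is differentiable in $(u,d)$ and its derivative satisfies (1.2). These hypotheses hold because $K$ is supported on used arcs. Step 1, applied on the used arcs, gives
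$$\frac{\partial x_a}{\partial d_w}=\frac{\partial\psi_w}{\partial u_a}=z^w_a .$$
Since $\langle z^w,Lz^w\rangle\le\varepsilon^2\|z\|_2^2$, the vector $z^w$ stays bounded as $\varepsilon\to0$, and its entries outside the support of $z$ tend to zero. As $z$ is basic, $z^w\to z$. □

### 1.2. A Dual Test

Call a route *tight* if it is part of a shortest route of a pair in $\mathcal V$. Replacing that part by another shortest route with the same ends gives a shortest walk, which is a route because $t>0$. Hence adding the pair of ends of a tight route to $\mathcal V$ does not change $K$.

For a set $Z$ of arcs and an arc $a$, which we call the *input*, consider the system
$$\tau\in T,\qquad \tau_b=0\ \ (b\in Z),\qquad \tau_a=1. \tag{1.4}$$

**Proposition 1.2.** *The amplification $\mu(G)$ is the least $M$ such that every solvable system (1.4) has a solution with $|\tau(p)|\le M$ for all tight routes $p$.*

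**Proof.** Suppose (1.4) is solvable, and enlarge $Z$ maximally while keeping it solvable. The solution $\tau$ is then unique, since a nonzero homogeneous solution would let us make one more coordinate zero. Taking orthogonal complements gives $K+\mathbb R^{Z\cup\{a\}}=\mathbb R^{\mathcal A}$.

For a tight route $p$, the set $\Delta_p+K$ therefore contains a vector supported in $Z\cup\{a\}$. One such vector $z$ of minimal support is a basic response. Thus $|\tau(p)|=|\langle\tau,z\rangle|=|z_a|\le\mu(G)$.

Conversely, take a basic response $z\in\Delta_p+K$ with $|z_a|=\mu(G)$, and put $Z=\operatorname{supp}z\setminus\{a\}$. Because $z$ is basic, restriction maps $T$ onto $\mathbb R^{\operatorname{supp}z}$. So (1.4) is solvable, and every solution has $\tau(p)=z_a$. □

To prove a lower bound it now suffices to exhibit a solvable system (1.4) that forces a large value on a tight route. To *close* an arc means to give it a length greater than the total length of the open arcs.

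### 1.3. Minors and Blocks

**Proposition 1.3.** *If a network $H$ is a minor of $G$, then $\mu(H)\le\mu(G)$. Moreover, $\mu(G)$ is the largest amplification of a block of $G$.*

**Proof.** Partition the nodes of $G$ into trees, one for each node of $H$, and select one edge of $G$ for each edge of $H$. Close all other arcs, and choose one representative node in each tree. Every route of $H$ lifts uniquely to a route between representatives. Let $\pi$ delete the coordinates of tree arcs and closed arcs.

Let $z$ be a basic response of $H$ for $(t,\mathcal V,w)$, and extend $t$ by zero on tree arcs. The shortest routes between representatives are the lifts of shortest routes. We must make the tree arcs positive without losing too many ties.

Let $\eta$ be an arc vector equal to one on tree arcs. For each pair in $\mathcal V$, retain the lifted shortest routes that minimize $\eta$, and let $K_\eta$ be the span of the differences within pairs. Choose $\eta$ to maximize $\dim\pi K_\eta$.

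We claim that $\pi K_\eta=K$. If not, some vector $\sigma$ on the arcs of $H$ is orthogonal to $\pi K_\eta$ but not to $K$. After changing its sign if necessary, some lifted shortest route has smaller $\sigma$-length than the retained routes of its pair. Move $\eta$ in direction $\sigma$ until the first such route becomes a minimizer. The old minimizers remain, so the dimension increases. This contradiction proves the claim.

For small $\varepsilon>0$, the lengths $t+\varepsilon\eta$ are positive and their shortest routes are exactly the retained ones. Let $\hat p$ be a retained route for $w$. Choose $\hat z\in\Delta_{\hat p}+K_\eta$ of minimal support subject to $\pi\hat z=z$. If $k\in K_\eta$ is supported inside $\operatorname{supp}\hat z$, then $\pi k=0$ because $z$ is basic, and then $k=0$ by minimality. So $\hat z$ is basic, and $\mu(G)\ge\|z\|_\infty$.

Finally, the shortest routes of a pair are the concatenations of independently chosen shortest routes through a fixed sequence of blocks. Thus $K$ is a direct sum over blocks, and a basic response restricts on each block to zero or to a basic response. Since blocks are minors, the second assertion follows. □

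### 1.4. Nearly Sparse Linear Systems

**Lemma 1.4.** *Consider a solvable linear system in $N$ unknowns whose coefficients and right-hand sides are integers of absolute value at most $\Lambda$. Designate at most $k\ge1$ unknowns as global. Suppose that, with at most $k$ exceptions, each equation contains at most two nonglobal unknowns, with coefficients $\pm1$. Then some solution has all entries bounded by $(2N\Lambda)^{O(k)}$.*

**Proof.** Form a graph on the nonglobal unknowns, with an edge for each nonexceptional equation containing two of them. Choose a rooted spanning tree in each component. The tree equations express each unknown as plus or minus its root, plus an affine function of the global unknowns with integer coefficients bounded by $N\Lambda$.

Each remaining nonexceptional equation now contains at most one root, with coefficient $\pm1$ or $\pm2$. Eliminate every root that occurs in such an equation, and multiply the resulting system by two. Its coefficients are integers bounded by $(2N\Lambda)^{O(1)}$. The surviving roots occur only in exceptional equations, so the rank is at most $\min\{2k,N\}$. Cramer's rule bounds a basic solution, and back substitution completes the proof. □

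## 2. Sensitivity and Network Topology

For a thread with nodes $y_0,\dots,y_m$, call the direction of increasing index *forward*. Write $\tau(y_i\to y_j)$ for length along the thread, and put
$$\varphi(y_j)=\tau(y_j\to y_0)-\tau(y_j\to y_m),\qquad \chi(y_j)=\tau(y_m\to y_j)-\tau(y_0\to y_j).$$
Let $A$ and $B$ be the total forward and backward lengths. Let $\ell_j$ be the sum of the two arc values on the edge $y_{j-1}y_j$. Then
$$\varphi(y_0)=-A,\quad \varphi(y_m)=B,\quad \varphi(y_j)+\chi(y_j)=B-A,\quad \varphi(y_j)-\varphi(y_{j-1})=\ell_j. \tag{2.1}$$

### 2.1. The Upper Bound

**Proposition 2.1.** *There is an absolute constant $C$ such that $\mu(G)\le n^{Cg(G)}$.*

**Proof.** A single edge has amplification one, so by Proposition 1.3 we may assume that $G$ is 2-connected. If it is a cycle, declare two nodes to be junctions. Fix a solvable system (1.4). We rewrite it in the form of Lemma 1.4.

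Call a thread *short* if it has two edges and does not contain the input, and *listed* otherwise. At most $g+1$ threads are listed. The global unknowns are $A$ and $B$ for each listed thread, and one unknown $D_{ss'}$ for each ordered pair of junctions joined by a thread. We require every tight traversal of a whole thread from $s$ to $s'$ to have length $D_{ss'}$. Every $\tau\in T$ meets this requirement for suitable $D$.

*Ties.* Two shortest routes with the same ends visit their common nodes in the same order. Hence $T$ is defined by equating the lengths of internally disjoint tight routes with common ends $o$ and $e$. If $o$ or $e$ is interior to a thread, the two routes use different edges there. So, unless $o$ and $e$ are interior to the same thread, the equation has the form
$$\pm\varphi(o)\pm\chi(e)+\textstyle\sum\pm D_{ss'}=0,$$
where the term for $o$ or $e$ is absent if that node is a junction.

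If $o=y_i$ and $e=y_j$ are interior to one thread, that thread is listed. The equation is $\varphi(o)+\chi(e)+A+\sum D_{ss'}=0$ when $i<j$, and $\varphi(o)+\chi(e)-B-\sum D_{ss'}=0$ when $i>j$. With the values of $\varphi$ and $\chi$ as nonglobal unknowns, none of these equations is exceptional.

*Listed threads.* Use the unknowns $\varphi(y_j)$ and $\chi(y_j)$, with separate copies at the ends of each thread. Add an unknown for the forward arc of each edge that has neither arc in $Z$. The last identity of (2.1) then expresses every arc value.

Impose the first three identities of (2.1), and impose $\varphi(y_j)=\varphi(y_{j-1})$ when both arcs of the edge are in $Z$. Equate $A$ or $B$ to the corresponding $D$ when that traversal is tight. Finally, require the forward arcs to sum to $A$. Only this last equation is exceptional. Any solution defines arc values that vanish on $Z$ and for which $\varphi,\chi,A,B$ have their stated meanings.

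*Short threads.* For a thread $s,v,s'$, put
$$\xi_0=0,\quad \xi_1=\tau_{vs},\quad \xi_2=\tau_{vs'},\quad \xi_3=-\tau_{sv},\quad \xi_4=-\tau_{s'v}.$$
Then $\varphi(v)=\xi_1-\xi_2$ and $\chi(v)=\xi_3-\xi_4$, and the two traversals have lengths $\xi_2-\xi_3$ and $\xi_1-\xi_4$. So every condition on these four arcs prescribes a difference $\xi_i-\xi_j$.

Such conditions are solvable exactly when the prescribed differences sum to zero around each cycle. The resulting equations contain only $\varphi(v),\chi(v),D_{ss'},D_{s's}$, with coefficients $0,\pm1$. We impose them and discard the four arcs. When they hold, arc values can be recovered that are bounded by the sum of the absolute values of these four unknowns.

Finally, treat $\tau_a=1$ as exceptional. The system has $O(n^2)$ unknowns, coefficients of size $O(n)$, and $O(g)$ global unknowns and exceptions. Lemma 1.4 gives a solution of (1.4) with entries $n^{O(g)}$. Proposition 1.2 completes the proof. □

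### 2.2. Two Families with Unbounded Amplification

We will use the following observation three times. Suppose a network consists of hubs $s,s'$ joined by threads that have interior nodes, all oriented from $s$ to $s'$. Add a large constant to the length of every arc at a hub. This does not change $\varphi$ or $\chi$. For interior nodes $o,e$ of different threads, only the two routes that meet exactly one hub can then be shortest. They have equal length exactly when
$$\varphi(o)=\chi(e). \tag{2.2}$$

**Proposition 2.2.** *We have $\mu(C_r)\ge r-1$ and $\mu(K_{2,2k})\ge k$.*

**Proof.** On $C_r$, give clockwise arcs length $1$ and counterclockwise arcs length $r-1$. Let $\mathcal V$ consist of the pairs (tail, head) of the counterclockwise arcs. Let $\alpha_j$ and $\beta_j$ be the clockwise and counterclockwise values of $\tau$ on edge $j$, for $0\le j<r$. The ties are $\beta_j=\sum_{i\ne j}\alpha_i$. Require $\beta_j=0$ for $j\ne0$ and $\alpha_1=1$. The unique solution has $\alpha_j=1$ for $j\neq0$, $\alpha_0=2-r$, and $\beta_0=r-1$.

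On $K_{2,2k}$, call the middle nodes $v_0,\dots,v_{2k-1}$, and put $c_i=(-1)^ii$. Call the forward arcs at odd nodes and the backward arcs at even nodes *main* arcs, and give them a large length $\Lambda$. Choose the other lengths so that $\chi(v_i)=c_i$ and $\varphi(v_i)=c_{i+1}$ for $t$. By (2.1), each thread has length $2\Lambda$ in its main direction and $2\Lambda+1$ in the other.

Let $\mathcal V$ consist of $(s,s')$, $(s',s)$, and all $(v_i,v_{i+1})$. Let $Z$ contain all arcs that are not main and all arcs at $v_0$. Take $(v_1,s')$ as input. Then (1.4) reduces to
$$\varphi(v_0)=0,\qquad \chi(v_{i+1})=\varphi(v_i),\qquad \varphi(v_i)+\chi(v_i)=\begin{cases}-1,& i\text{ odd},\\ 0,& i\text{ even}.\end{cases}$$
This system is solvable and forces $\tau_{v_{2k-1}s'}=-\varphi(v_{2k-1})=k$. In both constructions the large arc is tight, so Proposition 1.2 applies. □

### 2.3. Four Families with Exponential Amplification

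**Proposition 2.3.** *There is an absolute constant $c>0$ such that each of $\Theta_r$, $K_{3,r}$, $F_r$, and $N_r$ has amplification at least $2^{cr}$ for all $r\ge3$.*

**Proof.** Each family is increasing in the minor order, and each member contains a cycle and so has amplification at least two. It therefore suffices to treat $r$ in an arithmetic progression. In each case we apply Proposition 1.2.

*(i) Theta graphs.* Let the threads be $s,y_i,v_i,s'$ for $1\le i\le r$. Define $X_1=Y_1=1$, $X_{i+1}=X_i+Y_i$, and $Y_{i+1}=X_i+1$. Put
$$t_{v_iy_i}=X_i,\qquad t_{y_iv_i}=1,\qquad t_{s'v_i}=\Lambda+Y_i,$$
and give all other arcs a large length $\Lambda$. Let $\mathcal V$ consist of the pairs $(v_{i+1},y_i)$ and $(v_i,v_{i+1})$. Each satisfies (2.2) for $t$.

Write $\alpha_i=\tau_{v_iy_i}$ and $\beta_i=\tau_{s'v_i}$, and put all other arcs in $Z$. The ties become
$$\alpha_{i+1}=\alpha_i+\beta_i,\qquad \beta_{i+1}=\alpha_i .$$
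Require also $\beta_1=0$ and $\alpha_1=1$. The system is solvable, and the value $\alpha_r$ of a tight arc is the $r$th Fibonacci number.

*(ii) The graphs $K_{3,7k+1}$.* Call the hubs $1,2,3$. Use origins $o_0,\dots,o_k$ and $o_i',o_i''$ for $0\le i<k$, with only their outgoing arcs open. All open arcs have length one.

To *link* two origins on hubs $\{h,h'\}$, take a new node whose only open arcs come from $h$ and $h'$, and include in $\mathcal V$ the pairs from both origins to it. Its two tie equations are solvable exactly when $\tau_{oh}-\tau_{oh'}$ is the same for both origins.

Choose $Z$ so that the vectors $(\tau_{o1},\tau_{o2},\tau_{o3})$ of $o_i$, $o_i'$, and $o_i''$ have the forms $(\alpha_i,0,0)$, $(0,*,0)$, and $(*,*,0)$. Make four links for each $i$:

| Origins | Hubs | Consequence |
|---|---|---|
| $o_i,\ o_i'$ | $1,2$ | $o_i'$ has vector $(0,-\alpha_i,0)$ |
| $o_i,\ o_i''$ | $1,3$ | the first entry of $o_i''$ is $\alpha_i$ |
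| $o_i',\ o_i''$ | $2,3$ | the second entry of $o_i''$ is $-\alpha_i$ |
| $o_i'',\ o_{i+1}$ | $1,2$ | $\alpha_{i+1}=2\alpha_i$ |

With input $\alpha_0=1$, the system is solvable and forces $\alpha_k=2^k$ on a tight arc.

*(iii) Fans.* Let the hub be $h$ and the path be $v_0,\dots,v_R$, where $R=9k+5$. Give the arcs at $h$ length $3$, the arcs $(v_i,v_{i+1})$ length $2$, and their reverses length $6$. Let $\mathcal V$ consist of $(v_i,v_{i+3})$ and $(v_{i+4},v_{i+3})$ for $0\le i\le R-4$. Each pair has exactly two shortest routes, one along the path and one directly through $h$.

Write $\alpha_j=\tau_{v_{3j+2}v_{3j+3}}$ for $0\le j\le3k$, and put all other path arcs in $Z$. Write $\beta_i=\tau_{v_ih}$, and require $\beta_i=0$ when $i\equiv2\pmod 3$. After eliminating the arcs leaving $h$, the ties read
$$\beta_i-\beta_{i+4}=\alpha_{\lfloor i/3\rfloor}\qquad(0\le i\le R-4).$$
In each residue class modulo four, the prescribed zeros of $\beta$ are twelve apart. Summing the equations for $i=3j+2$, $3j+6$, and $3j+10$ shows that a suitable $\beta$ exists exactly when
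$$\alpha_j+\alpha_{j+2}+\alpha_{j+3}=0\qquad(0\le j\le3k-3).$$
Require $\alpha_0=1$ and $\alpha_1=\alpha_2=0$. The numbers $\rho_j=(-1)^j\alpha_j$ satisfy $\rho_{j+3}=\rho_{j+2}+\rho_j$. They are nondecreasing for $j\ge1$, and $\rho_3=1$. Hence $|\alpha_{3k}|\ge2^{k-1}$ on a tight arc.

*(iv) Necklaces.* Put $m=3k+1$. Label the nodes of a cycle of length $4m$ in order by $(j,c)$, where $j=1,2,3,4$ is the *row* and $c=0,\dots,3k$ is the *column*. For $0\le i<k$, add two chords:

- one from $(3,3i)$ to $(3,3i+2)$, bypassing $(3,3i+1)$;
- one from $(2,3i+1)$ to $(2,3i+3)$, bypassing $(2,3i+2)$, which we call a *penalized* node.

The cycle $C^\circ$ that uses all the chords has $10k+4$ edges, so this graph is a subgraph of $N_{10k+4}$.

An arc that advances $\delta\in\{1,2\}$ positions has length $3\delta$, and its reverse has length $\delta$. Add one to the length of each arc at a penalized node. Let $\mathcal V$ contain $((j,c),(j+1,c))$ for $j=1,2$ when $c\not\equiv1\pmod3$, and for $j=2,3$ when $c\equiv1\pmod3$. Include also both ordered pairs of ends of each chord in row 3.

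A route from $(j,c)$ to $(j+1,c)$ has net displacement congruent to $m$ modulo $4m$. Before penalties, its length is at least $3m$, with equality exactly when it moves monotonically by $m$ or by $-3m$. Thus the shortest routes are the monotone routes, in either direction, that have no penalized interior node. Between the ends of a chord in row 3, the shortest routes are the chord and its two-arc bypass.

Let $Z$ contain both arcs of each of the following edges:

- the edges within row 4;
- the edges of row 1 between columns $3i$ and $3i+2$;
- the chords of row 3;
- the edges at penalized nodes.

Take the arc from $(2,0)$ to $(2,1)$ as input, and put its reverse in $Z$.

We first find what (1.4) forces. For $y\in C^\circ$, let $I(y)$ be the forward $\tau$-length along $C^\circ$ from $(1,0)$ to $y$. Let $J(y)$ be the length of the reverse of that route, and put $P^{\rm out}(y)=P^{\rm in}(y)=P(y)=I(y)+J(y)$. For a bypassed node $v$ with predecessor $v^-$ and successor $v^+$, put
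$$P^{\rm out}(v)=I(v^+)-\tau_{vv^+}+J(v^-)+\tau_{vv^-},\qquad P^{\rm in}(v)=I(v^-)+\tau_{v^-v}+J(v^+)-\tau_{v^+v}.$$
Let $B$ be the total backward length of $C^\circ$. Comparing the two directions for a pair $(o,e)\in\mathcal V$ in consecutive rows gives $P^{\rm in}(e)-P^{\rm out}(o)=B$. At bypassed nodes, the chord ties and the set $Z$ give
$$P^{\rm in}(v)=P^{\rm out}(v)\ \text{ in row 3},\qquad P^{\rm in}(v)+P^{\rm out}(v)=P(v^-)+P(v^+)\ \text{ in row 2}. \tag{2.3}$$

Subtract $jB$ from all values in row $j$, and then subtract a common constant so that $P=0$ on row 4. This preserves (2.3), and the ties become $P^{\rm in}(e)=P^{\rm out}(o)$.

Let $\alpha_i$ be the common value of rows 1, 2, and 3 in column $3i$. The ties in column $3i+1$ give $P(2,3i+1)=0$. The set $Z$ gives $P(1,3i+2)=P(3,3i+2)=\alpha_i$, so both values at the penalized node $(2,3i+2)$ equal $\alpha_i$. By (2.3), $\alpha_{i+1}=2\alpha_i$. The input gives $\alpha_0=-1$. Hence the two arcs of the last chord in row 2 have sum $-2^k$. Both are tight, and one has absolute value at least $2^{k-1}$.

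It remains to show solvability. Put $\alpha_i=-2^i$. Define $P=0$ on row 4 and at the nodes $(2,3i+1)$ and $(3,3i+1)$, and put $P(j,c)=\alpha_{\lfloor c/3\rfloor}$ elsewhere. Give value zero to arcs at penalized nodes. On every other edge, give both arcs half the forward increase of $P$.

Between unpenalized nodes, a monotone route that avoids penalized nodes has length $\pm\frac12(P(e)-P(o))$, according to its direction. The ends of each pair in $\mathcal V$ have equal values of $P$, and the value at a penalized node is the mean of those at its two neighbors. So all ties hold.

Finally, add $\frac12$ to the arcs leaving $(2,0)$ and subtract $\frac12$ from those entering it. This preserves all ties, makes the input one, and makes its reverse zero. The other arcs of $Z$ already have value zero. □

### 2.4. Unavoidable Minors

**Proposition 2.4.** *Let $H$ be a 2-connected simple graph with $N$ nodes.*

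*(a) It has a cycle of length at least $\sqrt N$ or a $K_{2,r}$ minor with $r\ge\sqrt N$.*

*(b) If $r\ge3$ and $H$ has none of $F_r,\Theta_r,K_{3,r},N_r$ as a minor, then $g(H)\le16r^9$.*

**Proof.** By Lempel, Even, and Cederbaum (1967), the nodes of a 2-connected graph can be ordered so that the first and last are adjacent and every other node has both an earlier and a later neighbor. Orient the edges accordingly, and order the nodes by reachability. Every chain extends to a path from the first node to the last, and hence lies on a cycle.

Given an antichain $X$ of at least two nodes, let $U$ be the set of nodes strictly above some member of $X$. Let $S$ be the set of nodes outside $X\cup U$. The set $U$ is closed upward and $S$ is closed downward, so both induce connected subgraphs. The set $X$ is independent, and each of its members has neighbors in both $S$ and $U$. Contracting $S$ and $U$ gives a $K_{2,|X|}$ minor. The size of a finite poset is at most its height times its width. This proves (a).

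For (b), we may assume that $H$ is not a cycle. We use four steps.

*Step 1: a simple minor of $H$ with $y$ nodes has fewer than $ry$ edges.* Otherwise it has a subgraph of minimum degree at least $r$. An end of a longest path in that subgraph has $r$ neighbors on the path, which gives $F_r$.

*Step 2: a cycle $C$ contains fewer than $2r^3$ junctions.* Suppose otherwise, and delete one edge of $C$ to get a path $P$. For each junction $v\in C$, 2-connectivity gives a path $E_v$ from $v$ to another node of $C$, with no edge or interior node in $C$. Let $I_v$ be the subpath of $P$ between the ends of $E_v$.

Suppose an edge $e$ lies in $2r$ of the paths $I_v$. Then $r$ of the corresponding nodes $v$ lie in one component of $P-e$. Contracting the other component together with the interiors of their paths $E_v$ gives $F_r$. So each edge lies in fewer than $2r$ of the $I_v$, and greedy coloring of intervals yields $r^2$ of them that are pairwise edge-disjoint.

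Fewer than $r$ of the corresponding $E_v$ have their interiors in any one component of $H-C$, since otherwise contracting that component gives $F_r$. We can therefore select $r$ of them that are internally disjoint. Each $E_v\cup I_v$ is a cycle of length at least three. Contract it to a triangle, keeping the ends of $I_v$ distinct, and contract the edges of $C$ outside these intervals. The result is $N_r$, a contradiction.

*Step 3: an antichain $X$ of junctions has fewer than $4r^4$ members.* We may assume $|X|\ge2$ and take $S,U$ as above. Every member of $X$ has two neighbors in $S$ or two in $U$. Interchanging the names if necessary, at least half have two in $S$. Fix such a pair of neighbors for each of these members, and let $Y$ be the union of the pairs. Contract $U$ to a node $h$.

No pair is chosen $r$ times, since with $h$ it would give $K_{3,r}$. The distinct pairs are the edges of a simple minor on $Y$. Step 1 therefore gives $|X|/2<r^2|Y|$.

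Each member of $X$ contributes at most two nodes to $Y$. We can thus mark at least $|Y|/2$ nodes of $Y$ that have internally disjoint two-edge paths to $h$ through $X$. Take a minimal tree in $H[S]$ that contains the marked nodes. Its leaves are marked. It has fewer than $r$ leaves, since otherwise contracting its other nodes gives $\Theta_r$. So it is covered by fewer than $r$ paths. Each path contains fewer than $r$ marked nodes, since otherwise we obtain $F_r$. Hence $|Y|<2r^2$ and $|X|<4r^4$.

*Step 4.* By Steps 2 and 3, $H$ has fewer than $8r^7$ junctions. By Step 1, fewer than $8r^8$ pairs of junctions are joined by threads. Each such pair has at most one one-edge thread, at most one class of two-edge threads, and fewer than $r$ longer threads, because $\Theta_r$ is excluded. Thus $g(H)\le8r^8(r+1)\le16r^9$. □

### 2.5. Summary

For a class $\mathcal G$ of graphs, let $\mu_{\mathcal G}(n)$ be the largest amplification of a network in $\mathcal G$ with at most $n$ nodes.

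**Theorem 2.5.** *A network has amplification one if and only if it is a tree. There are absolute constants $c,C>0$ such that every other network satisfies*
$$c\,g(G)^{1/9}\le\log\mu(G)\le C\,g(G)\log n. \tag{2.4}$$
*If $\mathcal G$ is a minor-closed class containing the one-edge graph, then exactly one of the following cases holds, with the stated bounds for all $n\ge3$.*

1. *The class omits some cycle and some $K_{2,r}$. Then $\mu_{\mathcal G}$ is bounded.*
2. *The class contains all cycles or all $K_{2,r}$, but omits some fan, some theta graph, some $K_{3,r}$, and some necklace. Then $cn\le\mu_{\mathcal G}(n)\le n^{C_{\mathcal G}}$ for a constant $C_{\mathcal G}$.*
3. *The class contains all fans, all theta graphs, all $K_{3,r}$, or all necklaces. Then $\mu_{\mathcal G}(n)\ge2^{cn}$.*

*The same statements hold for the best constant in (1.1), and they remain true when costs are restricted to quartic BPR functions.*

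**Proof.** The assertion about trees follows from Propositions 1.3 and 2.2. The upper bound in (2.4) is Proposition 2.1.

For the lower bound, let $r\ge3$ be the largest index for which $G$ has a minor in one of the four families, and put $r=2$ if there is none. Propositions 1.3, 2.2, and 2.3 bound $\log\mu(G)$ below by a constant multiple of $r$. Proposition 2.4(b) gives $g(G)\le16(r+1)^9$.

Each of the four families has all cycles or all $K_{2,r}$ among its minors, so the three cases are exclusive and exhaustive. In Case 1, Proposition 2.4(a) bounds the size of the blocks, and Proposition 1.3 then bounds $\mu$. In Case 2, Proposition 2.4(b) bounds $g$, and Propositions 2.1 and 2.2 give the two estimates. Case 3 follows from Proposition 2.3, since its graphs have $O(r)$ nodes. The last assertion follows from Theorem 1.1. □

Networks whose blocks are edges or rings fall under Case 2. Fans are outerplanar and series-parallel, so both of those classes fall under Case 3. Series-parallel structure excludes Braess's paradox for a single pair of terminals (Milchtaich 2006), but it gives no polynomial bound on sensitivity under two-way, many-to-many demand.

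## 3. Examples

### 3.1. Example 1: A Ring Road

The construction for $C_r$ has a direct traffic interpretation. The pair at edge $j$ chooses between one counterclockwise arc and the long clockwise route. Make the counterclockwise arc of edge $0$, and all clockwise arcs except that of edge $1$, very steep relative to the others. Their flows are then almost fixed.

Add one trip to pair $0$. It must take the long route. To keep the steep arcs unchanged, every pair other than $0$ and $1$ moves one trip onto its long route, while pair $1$ moves $r-2$ trips off its long route. In the limit, the clockwise flow on edge $1$ rises by $r-1$ per added trip. Even a triangle can come arbitrarily close to doubling a demand error.

### 3.2. Example 2: A Street Grid

Consider the $k\times k$ grid with $k\ge6$ divisible by three. Contract the bottom row, together with columns $2,5,8,\dots$ except their top nodes, into a hub. The remaining nodes lie on a path that winds around these columns, and at least $2k(k-2)/3$ of them are adjacent to the hub. So the grid has a fan minor of order proportional to $n=k^2$. Since $g\le2n$,
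$$2^{\Omega(n)}\le\mu(G)\le2^{O(n\log n)}.$$

### 3.3. Example 3: Long Parallel Roads

This example shows that the upper bound in (2.4) can be attained up to the constant $C$. Let $m\ge k\ge2$. Join two hubs by $2k$ threads, arranged in $k$ stages. The two threads of stage $i$ have interior nodes $y^i_0,\dots,y^i_m$ and $v^i_0,\dots,v^i_m$, in order from $s$. Use three groups of OD pairs:

- $(y^i_j,v^i_{m-j})$ for $0\le j\le m$;
- $(v^i_j,y^i_{m-1-j})$ for $0\le j<m$;
- $(y^i_0,y^{i+1}_1)$ and $(y^i_m,y^{i+1}_0)$ for $i<k$.

Take differences of the equations (2.2) within each group and use (2.1). The first two groups force all edges between interior nodes of stage $i$ to have the same sum $\ell^i$ of arc values. The third forces $\ell^{i+1}=m\ell^i$.

These conditions are also sufficient. On each thread, the hub arcs shift $\varphi$ and $\chi$ independently. The remaining equations link these shifts along the disjoint paths
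$$\chi(v^i)\ -\ \varphi(y^i)\ -\ \chi(y^{i+1})\ -\ \varphi(v^{i+1}),$$
truncated at the first and last stages, so they can be solved.

Apply this once with positive arc values, adding a large constant at the hubs, to obtain $t$. Apply it again to $\tau$, with one interior arc of stage $1$ as input and its reverse in $Z$. The two tight routes between $y_0^k$ and $y_m^k$ then have total $\tau$-length $m^k$. Since $g=2k$ and $n\le m^4$, we obtain $\mu(G)\ge m^k/2\ge n^{g/16}$.

## 4. Conclusion

For separable increasing costs on a two-way network, one combinatorial number is the exact worst-case sensitivity both of arc flows to demand and of travel costs to additive changes in arc costs. It is monotone under minors, and six families of minors determine whether it is bounded, polynomial, or at least exponential on a minor-closed class. The upper bounds are global and need no differentiability, strong monotonicity, or positivity of demand.

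The lower bounds are worst-case statements. They use a number of OD pairs that grows with the network, and they require very unequal cost slopes. Indeed, if the slopes differ by a factor of at most $\rho$, the minimizing property of $z^w$ gives $\|z^w\|_\infty\le\sqrt{n\rho}$. On a street grid, moderate demand derivatives must therefore be explained by the costs and the demand pattern, since the topology does not guarantee them.

For individual networks a gap remains in (2.4). We have not optimized the exponent $1/9$, and we do not know whether it can be replaced by one.
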